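# Locating ties among eigenvalues, for arbitrary spectra and in any dimension

Claude

*Autonomous unpublished manuscript*

Inference about principal components depends on knowing which eigenvalues are tied. Existing theory for diagnosing ties assumes that the covariance is fixed, that its effective rank is small, or that its spectrum consists of a regular bulk and a few spikes. We remove all conditions on the spectrum and the dimension, for vector or functional data whose principal component scores are independent and have slightly more than four moments. First we show that each leading sample eigenvalue lies within an explicit scale of an explicit centre, uniformly over all covariance operators. For the largest eigenvalue of Gaussian data, this scale is the exact order of fluctuation for every spectrum. Then we give a self-normalized tie diagnostic, computed from the sample eigenvalues alone, whose probability of splitting a true tie is uniformly small. The diagnostic is optimal at every spectrum: if any valid test detects a given gap consistently from $n$ observations, then the diagnostic does so from $(1+\varepsilon)n$.

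## 1. Introduction

The distribution of a sample eigenvalue depends on whether the population eigenvalue is tied, and so does the meaning of the corresponding principal component. Hall, Lee, Park and Paul (2009) therefore proposed locating the ties first, and then resampling in a way that respects them. Their diagnostic compares gaps between sample eigenvalues with a bootstrap bound on the Hilbert–Schmidt error of the sample covariance. They proved it consistent for a fixed covariance operator. In their Section 4.4 they showed that it can fail when the model changes with the sample size, and suggested that the lack of uniformity is inherent.

This raises two questions. Is there a diagnostic whose declared gaps can be trusted whatever the covariance? And which gaps can such a diagnostic find? Perturbation bounds do not answer them. When many components contribute to the variance, the error in the covariance, and the bias of each sample eigenvalue, can be far larger than the gaps of interest.

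We answer both questions for data with independent principal component scores. Theorem 1 locates each leading sample eigenvalue under no assumption on the spectrum. Theorem 2 shows that, for the largest eigenvalue of Gaussian data, its error scale cannot be reduced at any spectrum. Theorem 3 shows that a simple statistic stays bounded or diverges according as an explicit index of the population spectrum does. That index vanishes at a tie. Theorem 4 shows that no valid procedure detects further gaps consistently, up to a factor $1+\varepsilon$ in the sample size. We treat only the location of ties, and not the subsequent resampling step.

Tests for equal eigenvalues in fixed dimension were studied by Lawley (1956) and Anderson (1963). Recently Dinh, Le and Ho (2026) extended the Gaussian test for the two leading eigenvalues to effective rank $o(n)$, when the leading block is separated from the remainder. For dimension proportional to $n$, Onatski (2009) used ratios of spacings to count factors. Dörnemann and Lopes (2025) and Ding, Hu and Xie (2026) developed tests and bootstrap methods at the spectral edge. These methods require a regular bulk. Bai and Silverstein (1998, 1999) related sample and population gaps of fixed width.

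The centre and scale in Theorem 1 are those of El Karoui (2007). With them, Tracy–Widom limits for real, non-Gaussian data were obtained by Bao, Pan and Zhou (2015), Lee and Schnelli (2016), Knowles and Yin (2017) and Ding and Yang (2018), all under regularity conditions on the edge. Spiked models were analysed by Baik, Ben Arous and Péché (2005), Paul (2007) and Bloemendal *et al.* (2016), among many others. The matrix concentration bounds of Bandeira *et al.* (2024) and Brailovskaya and van Handel (2024) need no regularity, but in proportional dimension their errors are of order at least $n^{-1/4}$, against $n^{-2/3}$ to $n^{-1/2}$ here. We know of no earlier result for real data that reaches the scale of the fluctuations for every spectrum.

Our proof adds the population components one at a time and follows the inverse of the Stieltjes transform. This inverse is the barrier, or soft edge, of Batson, Spielman and Srivastava (2012), applied to random matrices by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Its deterministic counterpart appears in Silverstein and Choi (1995). The stopping argument resembles the method of characteristics for Dyson Brownian motion (Huang and Landon (2019)). The new point is that the soft edge and its first two derivatives control their own errors, and that these errors are summable for every spectrum.

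## 2. Methodology

### 2.1. Background: model and sample eigenvalues

Let $X_1,\dots,X_{n+1}$ be independent copies of a random element $X$ of a separable Hilbert space, of finite or infinite dimension. Its covariance operator $K$ has summable eigenvalues $\theta_1\ge\theta_2\ge\cdots\ge0$ and orthonormal eigenvectors $\psi_k$, and
$$X=EX+\sum_k\theta_k^{1/2}\eta_k\psi_k .$$
We assume throughout that, for some $0<\gamma\le1/2$ and $\kappa<\infty$,
$$\text{the }\eta_k\text{ are independent},\qquad E\eta_k=0,\qquad E\eta_k^2=1,\qquad E|\eta_k|^{4+4\gamma}\le\kappa. \tag{2.1}$$
Everything except $\gamma$ and $\kappa$ may depend on $n$. The letter $C$ denotes constants depending only on $\gamma$ and $\kappa$, and $C_j$ denotes constants that may also depend on $j$.

Let $\hat\theta_1\ge\cdots\ge\hat\theta_n$ be the first $n$ eigenvalues of $n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. If the dimension is less than $n$, the list is completed with zeros.

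### 2.2. A tie diagnostic

Define
$$Z_j=\sum_{k=j+1}^n\Bigl(\frac{\hat\theta_j-\hat\theta_{j+1}}{\hat\theta_j-\hat\theta_k}\Bigr)^2,$$
with $Z_j=0$ if $\hat\theta_j=\hat\theta_{j+1}$. Given a threshold $t$, the diagnostic is:
$$\text{declare that }\theta_j>\theta_{j+1}\text{ if and only if }Z_j>t. \tag{2.2}$$
The statistic is unchanged if the sample eigenvalues are all shifted or rescaled. A similar sum of inverse squared spacings occurs in Lawley's (1956) correction factor.

### 2.3. Centre, scale and separation index

Suppose $\theta_j>0$. Let $u_j>\theta_j$ be the unique solution of $\sum_{k\ge j}\{\theta_k/(u_j-\theta_k)\}^2=n$, and put
$$\mu_j=\frac{u_j}{n}\Bigl(n+\sum_{k\ge j}\frac{\theta_k}{u_j-\theta_k}\Bigr),\qquad 
\sigma_j=\frac{u_j}{n}\Bigl\{n+\sum_{k\ge j}\Bigl(\frac{\theta_k}{u_j-\theta_k}\Bigr)^3\Bigr\}^{1/3}.$$
The last sum is at most $n^{3/2}$, so
$$n^{-2/3}u_j\le\sigma_j\le2n^{-1/2}u_j\le2n^{-1/2}\mu_j. \tag{2.3}$$

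The *separation index* of the $j$th gap is $\Delta_j=0$ if $\theta_j=\theta_{j+1}$, and otherwise
$$\Delta_j=\frac{\bigl(n-\sum_{k>j}y_k^2\bigr)_+}{\bigl(n+\sum_{k>j}y_k^3\bigr)^{2/3}},\qquad y_k=\frac{\theta_k}{\theta_j-\theta_k}. \tag{2.4}$$
None of these quantities is needed to implement (2.2).

## 3. Theoretical properties

### 3.1. Location of the leading sample eigenvalues

**Theorem 1.** *Assume* (2.1), *and that $j\le n$ and $\theta_j>0$. Then for all $t\ge1$,*
$$P\bigl(|\hat\theta_j-\mu_j|>t\sigma_j\bigr)\le C_j\bigl(t^{-\gamma/2}+n^{-\gamma/3}\bigr).$$

The theorem covers fixed operators, irregular edges, critical and divergent spikes, and ties of any multiplicity. There is no logarithmic loss. The next result shows that the scale is attained at every spectrum.

**Theorem 2.** *For each $t>0$ there are $c(t)>0$ and $n_0(t)$ such that $P(\hat\theta_1\ge\mu_1+t\sigma_1)\ge c(t)$ for every $n\ge n_0(t)$ and every Gaussian $X$ with $K\ne0$.*

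Thus, along any sequence of Gaussian models, $(\hat\theta_1-\mu_1)/\sigma_1$ is tight and has no degenerate subsequential limit.

Sample spectra are more dispersed than population spectra. Even so, a leading ratio of adjacent eigenvalues is never exaggerated by more than the parametric order.

**Corollary.** *Assume* (2.1), *and that $j<n$ and $\theta_{j+1}>0$. Then for $1\le t\le n^{1/2}$,*
$$P\Bigl\{\hat\theta_j>\frac{\theta_j}{\theta_{j+1}}\bigl(1+tn^{-1/2}\bigr)\hat\theta_{j+1}\Bigr\}\le C_j\,t^{-\gamma/2}.$$

### 3.2. Properties of the tie diagnostic

**Theorem 3.** *Assume* (2.1), *and that $j<n$ and $\theta_{j+1}>0$. Then:*

(a) *for all $t\ge1$,* $\;P\{Z_j>t(1+\Delta_j)^3\}\le C_j(t^{-\gamma/4}+n^{-\gamma/3})$;

(b) *if $\Delta_j>0$,* $\;P(Z_j<\Delta_j/64)\le C_j\Delta_j^{-\gamma/3}$.

So along any sequence of models, $Z_j$ is tight if $\Delta_j$ is bounded, and $Z_j\to\infty$ in probability if and only if $\Delta_j\to\infty$.

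By (a), the probability that (2.2) splits any true tie among the first $k$ gaps is at most $C_k(t^{-\gamma/4}+n^{-\gamma/3})$, for every $K$. (At a tie with $\theta_j=0$ we have $Z_j=0$.) Hence for each $\beta>0$, a fixed threshold depending only on $\beta,k,\gamma,\kappa$ gives asymptotic familywise error at most $\beta$.

Any threshold $t_n\to\infty$, such as $\log n$, makes this error vanish uniformly. If also $\theta_{k+1}>0$ and each non-zero gap among the first $k$ has $\Delta_j>64t_n$, then all $k$ gaps are classified correctly with probability tending to one. This is a uniform version of property (4.7) of Hall *et al.* (2009).

### 3.3. Optimality

Fix $j$. Call a sequence of tests *valid* if its largest rejection probability, over centred Gaussian models with $\theta_j=\theta_{j+1}$, has limit superior less than one.

**Theorem 4.** *Let $K_n$ be any sequence of covariance operators with $\theta_j>\theta_{j+1}>0$. Suppose that some valid sequence of tests, based on $n+1$ observations, has power tending to one under $N(0,K_n)$. Then for each $\varepsilon>0$ the index* (2.4) *of $K_n$, computed with $\lceil(1+\varepsilon)n\rceil$ in place of $n$, tends to infinity.*

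By Theorem 3(b), the diagnostic with any fixed threshold then has power tending to one at the larger sample size, for all scores satisfying (2.1). The competing tests may be designed with full knowledge of $K_n$, including its eigenvectors. The proof uses a truncated second moment, a device familiar in spike detection; see Perry *et al.* (2018). Tests may have power strictly between their level and one when the index is bounded; compare Onatski, Moreira and Hallin (2013).

### 3.4. Examples and limitations

Suppose $\theta_j=\theta_{j+1}(1+hn^{-1/2})$, with $h>0$ and $\theta_{j+1}>\theta_{j+2}\ge\cdots$ fixed. Then $\Delta_j\to(h^2-1)_+$, which reflects the classical boundary $n^{-1/2}$. If instead $\theta_j$ is followed by $cn$ eigenvalues equal to one, then near the phase transition $\Delta_j$ is of order $n^{1/3}(\theta_j-1-c^{1/2})_+$. The same diagnostic therefore detects every spike above the critical window.

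Independence in (2.1), which Hall *et al.* (2009) did not need, cannot be dropped. Take $K$ to be the identity in dimension $n$ and $X=\rho N$, with $N$ standard normal. Let $\rho$ be independent of $N$, equal to 10 with probability $1/n$, and otherwise equal to the constant that makes $E\rho^2=1$. With probability tending to $e^{-1}$, exactly one observation has $\rho=10$. In that case $\hat\theta_1\ge100-o_p(1)$ and $\hat\theta_2\le4+o_p(1)$, so $Z_1$ diverges although $\theta_1=\theta_2$. The value $\gamma=0$ is excluded in the same way, by independent scores that equal $\pm10n^{1/2}$ with probability $n^{-2}$ and are otherwise normal.

We have not evaluated the constants, so Theorem 3 does not give a numerical threshold for a prescribed level. For a double Gaussian eigenvalue in fixed dimension, Anderson's (1963) theory gives $Z_j\to1+4\chi^2_2$ in distribution. A uniform 5% threshold is therefore at least about 25.

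## 4. Technical arguments

### 4.1. Preliminary lemmas

The numbers $\ell_k=n\hat\theta_k$ are the eigenvalues of the $n\times n$ matrix
$$G=\sum_k\theta_kz_kz_k^{\mathrm T},\qquad z_k=Q^{\mathrm T}(\eta_{1k},\dots,\eta_{n+1,k})^{\mathrm T}, \tag{4.1}$$
where $\eta_{ik}$ is the $k$th score of $X_i$ and the $n$ columns of $Q$ are orthonormal and orthogonal to the constant vector.

Given any non-zero summable spectrum, and $0<s<1/\max_k\theta_k$, put $a_k(s)=\theta_k/(1-\theta_ks)$ and
$$F=\frac ns+\sum_ka_k,\qquad A=\frac n{s^2}-\sum_ka_k^2,\qquad B=\frac n{s^3}+\sum_ka_k^3,\qquad b=B^{1/3},\qquad L=\frac A{b^2}.$$
Then $F'=-A$ and $A'=-2B$. So $A$ has a unique zero $s_*$, at which $F$ is minimized. Rescaling the $\theta_k$ and $1/s$ by a common factor leaves $L$ unchanged, and lets us take $b(s)=1$ at any one point $s$.

A subscript $j$ on $F,A,B,b,L$ refers to the spectrum $(\theta_k)_{k\ge j}$, whose minimizer we call $s_j$. Then $s_j=1/u_j$, $F_j(s_j)=n\mu_j$ and $b_j(s_j)=n\sigma_j$.

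**Lemma 1.** *On $(0,s_*]$, $L$ decreases continuously from $n^{1/3}$ to $0$. For $s\le s_*$:*

(a) *if $L(s)\le n^{1/3}/2$, then $b(s)\le2b(s_*)$;*

(b) $F(s)-F(s_*)\le3A(s)^2/B(s)=3L(s)^2b(s)$;

(c) $b(s_*)\le2\{b(s)^2+A(s)\}^{1/2}$;

(d) *if $b(s)=1$ and $|t-s|\le1/2$, then $t$ is in the domain of $F$, $B(t)\le8$ and $|A(t)-A(s)|\le8$.*

**Proof.** The function $s^2A=n-\sum(sa_k)^2$ decreases and $s^3B=n+\sum(sa_k)^3$ increases, which gives the first claim.

If $s\le s_*/2$, then $sa_k\le1$ and $\sum(sa_k)^2\le n/4$. Hence $L>n^{1/3}/2$ and $A^2/B\ge0.45\,n/s$, while $F(s)-F(s_*)\le n/s$. If $s\ge s_*/2$, then $B\ge B(s)/8$ on $[s,s_*]$, and $A'=-2B$ gives $\int_s^{s_*}A\le2A(s)^2/B(s)$. This proves (a) and (b).

For (c), let $m^2=b(s)^2+A(s)$. We have $\sum\{a_k(s_*)^2-a_k(s)^2\}\le A(s)$. So $a_k(s_*)\le m$ for all $k$, and $B(s_*)\le B(s)+\frac32mA(s)\le\frac52m^3$.

In (d) we have $s\ge1$ and $a_k(s)\le1$. So $t\ge s/2$ and $a_k(t)=a_k(s)/\{1-a_k(s)(t-s)\}\le2a_k(s)$. The bound on $A$ follows from $A'=-2B$. ∎

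For any real symmetric $n\times n$ matrix $G$, let $T_r(x)=\operatorname{tr}(x-G)^{-r}$. For $s>0$, let $F_G(s)$ be the unique $x>\lambda_{\max}(G)$ with $T_1(x)=s$. At that point $x$,
$$A_G:=-F_G'=1/T_2,\qquad B_G:=F_G''/2=T_3/T_2^3. \tag{4.2}$$
For $G=0$ we have $F_G(s)=n/s$. The next lemma describes the effect of adding one component.

**Lemma 2.** *There is an absolute constant $A_0\ge1$ with the following property. Let $G$ be non-random, with $A:=A_G(s)\ge A_0$ and $B_G(s)\le2$. Let $\theta>0$ satisfy $0<a:=\theta/(1-\theta s)\le1$, let $z$ be one of the vectors in* (4.1), *and put*
$$D(\tau)=F_{G+\theta zz^{\mathrm T}}(\tau)-F_G(\tau)-\frac{\theta}{1-\theta\tau}.$$
*Then there is an event $\Omega$ such that, for $i=0,1,2$,*
$$P(\Omega^c)+\bigl|E\{D^{(i)}(s)1_\Omega\}\bigr|+E\{D^{(i)}(s)^21_\Omega\}\le C\delta,\qquad\delta=a^2A^{-1-\gamma}+a^3A^{-1}.$$

**Proof.** *Step 1: analytic continuation.* Let $x=F_G(s)$ and $R=(x-G)^{-1}$. By (4.2),
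$$\operatorname{tr}R^2=A^{-1},\qquad\operatorname{tr}R^3\le2A^{-3},\qquad\|R\|\le2/A .$$
For complex $w$ with $|w-x|\le A/4$, each eigenvalue $\lambda$ of $G$ satisfies
$$|w-\lambda|\ge(x-\lambda)/2. \tag{4.3}$$
On this disc, therefore, $|T_1''|\le32A^{-3}$ and $|T_1'+A^{-1}|\le8A^{-2}$. If $A_0$ is large, Rouché's theorem shows that $F_G$ extends to an analytic inverse of $T_1$ on a neighbourhood of $|\omega-s|\le1/5$, with values in the disc. There,
$$A/2\le|F_G'|\le2A,\qquad|F_G''|\le256. \tag{4.4}$$

*Step 2: quadratic forms.* Put $R_\omega=\{F_G(\omega)-G\}^{-1}$ and
$$e(\omega)=z^{\mathrm T}R_\omega z-\operatorname{tr}R_\omega,\qquad\text{so that}\qquad e'=-F_G'\,(z^{\mathrm T}R_\omega^2z-\operatorname{tr}R_\omega^2).$$
Both have mean zero. Let $\nu=2+2\gamma\in(2,3]$, and write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. By Lemma 2.7 of Bai and Silverstein (1998), if $\eta$ has independent, identically distributed, standardized entries with $2\nu$th absolute moment at most $\kappa$, then
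$$E|\eta^{\mathrm T}M\eta-\operatorname{tr}M|^\nu\le C\|M\|_{\mathrm F}^\nu$$
for every complex matrix $M$. By (4.3), $\|R_\omega\|_{\mathrm F}\le2A^{-1/2}$ and $\|R_\omega^2\|_{\mathrm F}\le8A^{-2}$. Let $\zeta_0$ and $\zeta_1$ be the suprema of $|e|$ and $|e'|$ over $|\omega-s|\le1/6$, and let $\zeta=\zeta_0+\zeta_1$. Cauchy's formula and Minkowski's inequality give
$$E\zeta^\nu\le CA^{-\nu/2},\qquad E\zeta_1^\nu\le CA^{-\nu},\qquad\text{and so}\quad E(a\zeta)^\nu\le C\delta. \tag{4.5}$$

We also need a bound on $E(ee')$ that is better than the Cauchy–Schwarz inequality provides. For symmetric $M$ and $N$, the product of the two centred quadratic forms has mean
$$2\operatorname{tr}MN+(E\eta_1^4-3)\sum_iM_{ii}N_{ii}.$$
Take $M=QR_\omega Q^{\mathrm T}$ and $N=QR_\omega^2Q^{\mathrm T}$, and let $\bar R=QRQ^{\mathrm T}$, which is positive semi-definite. By (4.3), and Hölder's inequality for the spectral measure of $\bar R$ at the $i$th coordinate vector,
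$$|M_{ii}N_{ii}|\le8\bar R_{ii}(\bar R^2)_{ii}\le8(\bar R^3)_{ii}.$$
Therefore
$$|E(ee')|\le CA\operatorname{tr}R^3\le CA^{-2}. \tag{4.6}$$

*Step 3: expansion.* Let $\Omega=\{a\zeta\le1/4\}$ and $H=a(1+\zeta_1)$. Put $\alpha(\omega)=\theta/(1-\theta\omega)$, and note that $|\alpha|\le2a$ for $|\omega-s|\le1/5$. We work on $\Omega$, where $H\le5/4$, and where $|\alpha e|\le1/2$ for $|\omega-s|\le1/6$.

Write $G^+=G+\theta zz^{\mathrm T}$. Logarithmic differentiation of
$$\det(w-G^+)=\det(w-G)\{1-\theta z^{\mathrm T}(w-G)^{-1}z\}$$
gives, at $w=F_G(\omega)$,
$$\operatorname{tr}\{F_G(\omega)-G^+\}^{-1}=\omega-\frac{h(\omega)}{F_G'(\omega)},\qquad h=\frac{\alpha(1+e')}{1-\alpha e}. \tag{4.7}$$
Here $|h|\le4H$. Also $h'=h^2+\alpha e''/(1-\alpha e)$, so $|h'|\le C(H^2+a\zeta_1)$ for $|\omega-s|\le1/7$.

Let $|\tau-s|\le1/8$. Since $|h/F_G'|\le8H/A$, Rouché's theorem shows that, for large $A_0$, the right side of (4.7) equals $\tau$ at exactly one point $\omega=\omega(\tau)$ with $|\omega-s|<1/7$. This point is analytic in $\tau$, and is real when $\tau$ is real. In the real case
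$$1-\theta z^{\mathrm T}R_\omega z=(1-\theta\omega)(1-\alpha e)>0,$$
so $F_G(\omega)>\lambda_{\max}(G^+)$. Thus $F_G\{\omega(\tau)\}$ is the analytic continuation of $F_{G^+}(\tau)$.

Now $\omega-\tau=h(\omega)/F_G'(\omega)$, so by (4.4),
$$F_G(\omega)-F_G(\tau)=h(\omega)+O(H^2A^{-2})=h(\tau)+O\{H^2A^{-2}+(H^2+a\zeta_1)HA^{-1}\}.$$
Expanding the denominator of $h$, we conclude that on $\Omega$,
$$|D(\tau)-U(\tau)|\le CV,$$
where
$$U=\alpha e'+\alpha^2e+\alpha^2ee',\qquad V=a^2\zeta_0^2H+\frac{H^2}{A^2}+\frac{H^3+a\zeta_1H}{A}.$$

*Step 4: moments.* On $\Omega$ we have $V\le C$ and $(a\zeta)^3\le(a\zeta)^\nu$, whence
$$V\le C\bigl\{a^3\zeta^2+(a\zeta)^\nu+a^2(1+\zeta_1^2)A^{-2}+a^3A^{-1}+a^2(\zeta_1+\zeta_1^2)A^{-1}\bigr\}.$$
By (4.5), $E\{(V+V^2)1_\Omega\}\le C\delta$. On $\Omega$ we also have $|U|\le C(a\zeta_1+a^2\zeta_0)$, so $E(|U|^21_\Omega)\le C\delta$.

By (4.6), $|EU|\le Ca^2A^{-2}$. On $\Omega^c$ we have $1+|U|\le C(a\zeta)^\nu$. Hence $P(\Omega^c)+|E(U1_\Omega)|\le C\delta$.

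It follows that $|E\{D(\tau)1_\Omega\}|+E\{|D(\tau)|^21_\Omega\}\le C\delta$ uniformly for $|\tau-s|\le1/8$. Cauchy's formula transfers both bounds to the derivatives at $s$. ∎

**Lemma 3.** *Let $G$ be given by* (4.1), *for any spectrum, and let $s<s_*$ and $0<\varepsilon\le1/2$. With probability at least $1-C\varepsilon^{-2}L(s)^{-\gamma}$, we have at the point $s$*
$$|F_G-F|\le\varepsilon b,\qquad|A_G-A|\le\varepsilon b^2,\qquad|B_G-B|\le\varepsilon b^3.$$

**Proof.** Take $b(s)=1$, so that $A(s)=L$ and $\sum a_k^3\le1$. We may assume $L\ge2A_0$ and discard zero eigenvalues. Use the superscript $[m]$ for quantities built from the first $m$ components. Then
$$A^{[m]}\ge L,\qquad A^{[m-1]}-A^{[m]}=a_m^2,\qquad B^{[m]}\le1.$$

The three errors vanish when $m=0$. At step $m$ they change by $D_m(s)$, $-D_m'(s)$ and $D_m''(s)/2$, where $D_m$ is the function in Lemma 2 for $G^{[m-1]}$, $\theta_m$ and $z_m$. Let $\Omega_m$ be the corresponding event. Let $N$ be the first $m$ for which $\Omega_m$ fails or one of the errors exceeds $\varepsilon$.

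On $\{N\ge m\}$ we have $A_{G^{[m-1]}}\ge A^{[m-1]}/2\ge A_0$ and $B_{G^{[m-1]}}\le2$, so Lemma 2 applies conditionally on the past. Its bounds sum to at most
$$C\sum_m\Bigl\{\frac{a_m^2}{(A^{[m-1]})^{1+\gamma}}+\frac{a_m^3}L\Bigr\}\le C\int_L^\infty\frac{dt}{t^{1+\gamma}}+\frac CL\le CL^{-\gamma}.$$

Hence the probability that some $\Omega_m$ with $m\le N$ fails is at most $CL^{-\gamma}$. Moreover, the process
$$\sum_{k\le m}D_k^{(i)}(s)\,1_{\Omega_k}1_{\{N\ge k\}}$$
is the sum of a drift bounded by $CL^{-\gamma}$ and a martingale of variance at most $CL^{-\gamma}$. Doob's inequality gives $P(N<\infty)\le C\varepsilon^{-2}L^{-\gamma}$. On $\{N=\infty\}$, let $m\to\infty$; the matrices $G^{[m]}$ converge to $G$ almost surely. ∎

**Lemma 4.** *Suppose $\theta_j>0$ and $s<s_j$. Write $F,A,b,L$ for $F_j,A_j,b_j,L_j$ at $s$. With probability at least $1-C_jL^{-\gamma}$, there is a number $x$ such that*
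$$F-C_jL^2b\le\ell_j<x\le F+b,\qquad\frac1{2A}\le\sum_{k>j}(x-\ell_k)^{-2}\le\frac2A .$$

**Proof.** We may assume that $L$, and hence $n\ge L^3$, exceeds any given constant depending on $j$.

Let $G'=\sum_{k\ge j}\theta_kz_kz_k^{\mathrm T}$ have eigenvalues $\lambda_1'\ge\cdots\ge\lambda'_n$, and take $x=F_{G'}(s)$. Interlacing gives $\ell_{k+j-1}\le\lambda_k'\le\ell_k$. So $\ell_j<x$, and
$$T_2-jT_3^{2/3}\le\sum_{k>j}(x-\ell_k)^{-2}\le T_2,$$
where the $T_r$ are those of $G'$ at $x$. Lemma 3 and (4.2) give $x\le F+b$, $T_2=\{1+O(L^{-1})\}/A$ and $T_3^{2/3}\le C/(LA)$. This proves everything except the lower bound on $\ell_j$.

For that bound, lower $\theta_1,\dots,\theta_{j-1}$ to $\theta_j$, and mark the resulting quantities by a tilde. Then $\ell_j\ge\lambda_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\tilde G$. At the point $s$,
$$\tilde F\ge F,\qquad A/2\le\tilde A\le A,\qquad b\le\tilde b\le j^{1/3}b,\qquad\max_k\tilde a_k\le j^{-1/3}\tilde b.$$
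The last inequality holds because the largest $\tilde a_k$ occurs at least $j$ times. We shall show that the first $j-1$ eigenvalues cannot account for all of $T_3$.

Choose $\varepsilon\le1/2$, depending only on $j$, with
$$(1-\varepsilon)^4-(1-\varepsilon)^{-9}(1-1/j)\ge1/(2j),$$
and put $d=(1-\varepsilon)j^{1/3}/\tilde b$. For $s\le t\le s+d$ we have $\tilde a_k(t)\le\tilde a_k/\varepsilon$. Hence $\tilde b(t)\le\tilde b/\varepsilon$ and
$$\tilde A(t)\ge\tilde A-2j^{1/3}\tilde b^2\varepsilon^{-3}\ge(1-\varepsilon)\tilde A.$$
In particular $\tilde L(t)\ge L/C_j$.

Apply Lemma 3 to $\tilde G$ at both $s$ and $s+d$, and let $\tilde x=F_{\tilde G}(s)$. Since $\lambda_1<F_{\tilde G}(s+d)$,
$$\tilde x-\lambda_1\ge(1-\varepsilon)d\tilde A-2\tilde b\ge(1-\varepsilon)^3j^{1/3}\tilde A/\tilde b.$$
Consequently
$$\sum_{k<j}(\tilde x-\lambda_k)^{-3}\le(1-\varepsilon)^{-9}(1-1/j)\tilde B/\tilde A^3.$$
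The sum over all $k$ equals $B_{\tilde G}/A_{\tilde G}^3$, which is at least $(1-\varepsilon)^4\tilde B/\tilde A^3$. Therefore
$$\frac{\tilde B}{2j\tilde A^3}\le\sum_{k\ge j}(\tilde x-\lambda_k)^{-3}\le\frac1{(\tilde x-\lambda_j)A_{\tilde G}}\le\frac2{(\tilde x-\lambda_j)\tilde A}.$$
So $\tilde x-\lambda_j\le4j\tilde A^2/\tilde B\le4jL^2b$. Since $\tilde x\ge F-j^{1/3}b$, the lower bound follows. ∎

### 4.2. Proofs of Theorem 1 and the Corollary

For $1\le L\le n^{1/3}/2$, choose $s$ with $L_j(s)=L$. By Lemma 4 and Lemma 1(a),(b),
$$|\ell_j-n\mu_j|\le C_jL^2n\sigma_j$$
with probability at least $1-C_jL^{-\gamma}$. Theorem 1 follows on taking $L=\min\{(t/C_j)^{1/2},n^{1/3}/2\}$. It is trivial if this number is less than one.

The minimum of $F$ is increasing in each eigenvalue and homogeneous of degree one. The spectrum $(\theta_j,\theta_{j+1},\dots)$ is dominated termwise by $\theta_j/\theta_{j+1}$ times $(\theta_{j+1},\theta_{j+1},\theta_{j+2},\dots)$. Evaluating $F$ for the latter spectrum at $s_{j+1}$ gives
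$$\mu_j\le(\theta_j/\theta_{j+1})(\mu_{j+1}+\sigma_{j+1}).$$
For $t\ge20$, the Corollary follows from this, (2.3), and Theorem 1 at $j$ and $j+1$ with $t/20$ in place of $t$. For $t<20$ it is trivial. ∎

### 4.3. Proof of Theorem 2

If $g$ is standard normal and $M$ is positive semi-definite, then for each $v>0$,
$$P(g^{\mathrm T}Mg\ge\operatorname{tr}M+v\|M\|_{\mathrm F})\ge c_0(v)>0. \tag{4.8}$$
Indeed, every weak limit of the normalized forms is $c_0g_0+\sum_{i\ge1}c_i(g_i^2-1)$, with independent standard normal $g_i$ and non-negative coefficients that are not all zero. Such a law is unbounded above.

Fix a large $L$, let $n\ge8L^3$, and choose $s$ with $L(s)=L$. Take $b(s)=1$ and put $x=F(s)$. By Lemma 1(c),(d), $x-n\mu_1\ge L/4$ and $n\sigma_1\le3L^{1/2}$. It therefore suffices to bound $P(\ell_1\ge x)$ below by a positive constant depending only on $L$.

Lemma 3, applied at $s$ and $s+1/2$, shows that with probability $1-O(L^{-\gamma})$,
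$$\lambda_{\max}\le x-L/4,\qquad T_1(x)\ge s-C/L,\qquad(CL)^{-1}\le T_2(x)\le C/L. \tag{4.9}$$
By interlacing, (4.9) is preserved, with a larger $C$, if we compress the matrix to a hyperplane or subtract a positive semi-definite matrix of rank one.

*Case 1: $a_1\ge1/4$.* Suppose that $G-\theta_1z_1z_1^{\mathrm T}$ satisfies (4.9), and let $R$ be its resolvent at $x$. Then $\ell_1\ge x$ whenever $z_1^{\mathrm T}Rz_1\ge1/\theta_1=s+1/a_1$. Since $z_1$ is standard normal and independent of $R$, (4.8) gives the required bound.

*Case 2: $a_1<1/4$.* Either $\sum a_k^3\ge1/2$, or $n/s^3\ge1/2$ and then $\sum a_k^2=n/s^2-L\ge L/4$. In both cases there is a finite set $I$ with $1/4\le\sum_Ia_k^2\le1/2$, and so $\sum_Ia_k^3\le1/8$.

Let $G'=\sum_{k\notin I}\theta_kz_kz_k^{\mathrm T}$ have largest eigenvalue $\lambda'$, with unit eigenvector $f$. By Lemma 4, with probability $1-O(L^{-\gamma})$,
$$x-\lambda'\le\sum_Ia_k+CL^2. \tag{4.10}$$
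(If no non-zero component remains, (4.10) is immediate, because $F=A^2/B$ for the zero spectrum.)

For $k\in I$ write $z_k=g_kf+w_k$ with $w_k\perp f$. Given $G'$, the $g_k$ and $w_k$ are independent and standard normal. The compression $G^\perp$ of $G$ to $f^\perp$ does not involve $g=(g_k)$. Let $\mathcal E$ be the event that $G^\perp$ satisfies (4.9). On $\mathcal E$, the Schur complement formula shows that $\ell_1\ge x$ if $g^{\mathrm T}Mg\ge x-\lambda'$, where $M$ is the positive semi-definite matrix
$$M_{kl}=\theta_k1_{\{k=l\}}+\theta_k\theta_l\,w_k^{\mathrm T}(x-G^\perp)^{-1}w_l .$$

Let $q_k=w_k^{\mathrm T}(x-G^\perp+\theta_kw_kw_k^{\mathrm T})^{-1}w_k$ and $d_k=(s-q_k)_+$. The Sherman–Morrison formula gives
$$M_{kk}=\frac{\theta_k}{1-\theta_kq_k}\ge a_k(1-a_kd_k)_+ .$$
The matrix $G^\perp-\theta_kw_kw_k^{\mathrm T}$ does not involve $w_k$, and satisfies (4.9) on $\mathcal E$. Hence $E(d_k1_{\mathcal E})\le CL^{-1/2}$.

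For large $L$, therefore, with probability at least $1/2$ we have $\mathcal E$, (4.10) and $\sum_Ia_k^2d_k\le1/16$. On this event
$$\operatorname{tr}M\ge\sum_Ia_k-1,\qquad\|M\|_{\mathrm F}^2\ge\sum_Ia_k^2(1-2a_kd_k)\ge1/8.$$
The vector $g$ is independent of this event and of $(M,\lambda')$, so (4.8) completes the proof. ∎

### 4.4. Proof of Theorem 3

Put $r=\min(1/\theta_j,s_{j+1})$. By (2.4), $L_{j+1}(r)=\Delta_j$ in all cases.

(a) Let $1\le L\le n^{1/3}/2$, choose $s$ with $L_j(s)=L$, and take $b_j(s)=1$. Then $a_j=a_j(s)\le1$, $L\le A_{j+1}(s)\le2L$ and $s<r$. On the event of Lemma 4,
$$Z_j\le\sum_{k>j}\Bigl(\frac{x-\ell_{j+1}}{x-\ell_k}\Bigr)^2\le\frac2L(x-\ell_{j+1})^2,\qquad x\le F_{j+1}(s)+2. \tag{4.11}$$
Lemma 1(c) gives $n\sigma_{j+1}\le4L^{1/2}$. So by Theorem 1, with probability at least $1-C_jL^{-\gamma}$,
$$\ell_{j+1}\ge n\mu_{j+1}-4L^{5/2}. \tag{4.12}$$

It remains to bound $F_{j+1}(s)-n\mu_{j+1}$. If $B_{j+1}(s)\ge1/2$, it is at most $24L^2$, by Lemma 1(b). Otherwise $a_j\ge1/2$. Then $r-s\le1/a_j\le2$, so $F_{j+1}(s)-F_{j+1}(r)\le4L$. Lemma 1(b) also gives
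$$F_{j+1}(r)-n\mu_{j+1}\le3\Delta_j^{3/2}A_{j+1}(r)^{1/2}\le3\Delta_j^{3/2}(2L)^{1/2}.$$

Combining these bounds with (4.11) and (4.12), we obtain $Z_j\le CL^4(1+\Delta_j)^3$ with probability at least $1-C_jL^{-\gamma}$. Now take $L=\min\{(t/C)^{1/4},n^{1/3}/2\}$.

(b) We may assume that $\Delta=\Delta_j$ is large, so that $r=1/\theta_j$. Take $b_{j+1}(r)=1$, so that $A_{j+1}(r)=\Delta$. By Lemma 1(d), $L_{j+1}(r+1/2)\ge\Delta/8$. Lemma 4, with index $j+1$ and at the point $r+1/2$, gives
$$\ell_{j+1}\le F_{j+1}(r)-\Delta/2+6$$
with probability at least $1-C_j\Delta^{-\gamma}$.

Let $C_j^*\ge1$ be the constant in Lemma 4. Put $a=(32C_j^*\Delta)^{1/3}$ and $s=r-1/a$, so that $a_j(s)=a$. By Lemma 1(d) again,
$$\Delta/2\le A_j(s)\le2\Delta,\qquad a^3\le B_j(s)\le2a^3,\qquad F_j(s)\ge F_{j+1}(r).$$
Thus $L_j(s)\ge\Delta^{1/3}/C_j$. With probability at least $1-C_j\Delta^{-\gamma/3}$, Lemma 4 gives
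$$\ell_j\ge F_{j+1}(r)-4C_j^*\Delta^2/a^3=F_{j+1}(r)-\Delta/8.$$

On the two events, $\ell_j-\ell_{j+1}\ge\Delta/4$, and
$$Z_j\ge(\ell_j-\ell_{j+1})^2\sum_{k>j}(x-\ell_k)^{-2}\ge\frac{\Delta^2}{16}\cdot\frac1{4\Delta}=\frac\Delta{64}.\qquad∎$$

### 4.5. Proof of Theorem 4

Let $m=n+1$ and $S=\sum_{k>j}y_k^2$, and let $P_0$ be the law of the sample under $N(0,K_n)$. We show that
$$y_{j+1}=o(n^{1/2}),\qquad\limsup S/n\le1. \tag{4.13}$$
Since $y_{j+1}$ is the largest $y_k$, this implies $\sum y_k^3=o(n^{3/2})$. At the larger sample size, the numerator of (2.4) is then at least $\{\varepsilon-o(1)\}n$ and the denominator is $o(n)$, which proves the theorem.

Suppose that $y_{j+1}\ge cn^{1/2}$ along a subsequence, with $c>0$. Raising $\theta_{j+1}$ to $\theta_j=\theta_{j+1}(1+1/y_{j+1})$ gives a tied model. Its likelihood ratio with respect to $P_0$ has second moment $(1-y_{j+1}^{-2})^{-m/2}$, which is bounded. By the Cauchy–Schwarz inequality, the tests reject the tied model with probability tending to one. This contradicts validity.

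Suppose next that $S\ge(1+2c)m$ along a subsequence. With independent random signs $\epsilon_k$, put
$$v=\sum_{k>j}\epsilon_k(\theta_ky_k/S)^{1/2}\psi_k.$$
Then $\sum_{k>j}\langle v,\psi_k\rangle^2/(\theta_j-\theta_k)=1$. So the restriction of $K_n+v\otimes v$ to the closed span of $\{\psi_k:k>j\}$ has largest eigenvalue exactly $\theta_j$. Each operator $K_n+v\otimes v$ therefore has its $j$th and $(j+1)$st eigenvalues tied.

A sample from the mixture of these tied models is $(X_i+g_iv)_{i\le m}$, where $(X_i)$ has law $P_0$ and $g$ is an independent standard normal vector. Let $\Lambda_{g,v}$ be the likelihood ratio for fixed $g$ and $v$; it exists because $\sum y_k<\infty$. Let $\Lambda$ be the average over $(g,v)$ of $\Lambda_{g,v}1_{\mathcal G}$, where $\mathcal G=\{|g|^2\le(1+c)m\}$. With primes denoting independent copies,
$$E_0\Lambda^2\le E\Bigl[1_{\mathcal G}\exp\Bigl\{g^{\mathrm T}g'\sum_k\epsilon_k\epsilon_k'y_k/S\Bigr\}\Bigr]\le E\Bigl[1_{\mathcal G}\exp\Bigl\{\frac{(g^{\mathrm T}g')^2}{2S}\Bigr\}\Bigr]\le\Bigl(1-\frac{1+c}{1+2c}\Bigr)^{-1/2}.$$
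The second inequality uses $\cosh x\le e^{x^2/2}$, and the third integrates over $g'$.

The probability of acceptance under the mixture is at most
$$P(\mathcal G^c)+\{E_0\Lambda^2\;P_0(\text{accept})\}^{1/2},$$
which tends to zero. So some sequence of tied models is rejected with probability tending to one, again contradicting validity. This proves (4.13). ∎

## References

Anderson, T.W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34**.

Bai, Z.D. and Silverstein, J.W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26**.

Bai, Z.D. and Silverstein, J.W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **27**.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.

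Bandeira, A.S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Preprint.

Bao, Z., Pan, G. and Zhou, W. (2015). Universality for the largest eigenvalue of sample covariance matrices with general population. *Ann. Statist.* **43**.

Batson, J., Spielman, D.A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* **164**.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170**.

Ding, X., Hu, Y. and Xie, J. (2026). Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

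Ding, X. and Yang, F. (2018). A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. *Ann. Appl. Probab.* **28**.

Dinh, T.H., Le, C.T. and Ho, M.T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

Dörnemann, N. and Lopes, M.E. (2025). Tracy–Widom, Gaussian, and bootstrap: Approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.

El Karoui, N. (2007). Tracy–Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. *Ann. Probab.* **35**.

Hall, P., Lee, Y.K., Park, B.U. and Paul, D. (2009). Tie-respecting bootstrap methods for estimating distributions of sets and functions of eigenvalues. *Bernoulli* **15**.

Huang, J. and Landon, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. *Probab. Theory Related Fields* **175**.

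Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169**.

Lawley, D.N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika* **43**.

Lee, J.O. and Schnelli, K. (2016). Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. *Ann. Appl. Probab.* **26**.

Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. *Econometrica* **77**.

Onatski, A., Moreira, M.J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**.

Perry, A., Wein, A.S., Bandeira, A.S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* **46**.

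Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with 2+ε moments. *Ann. Probab.* **41**.
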